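\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\def\R{\mathbb R}\def\E{\mathbb E}\def\bt{\mathbf t}\def\wh{\widehat}\def\wt{\widetilde}

\begin{document}
\title{\bf When Do Single-Index Quantile Factor Models Escape the Curse of Dimensionality?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a quantile factor model for $N$ units and $T$ periods. Each latent factor has a loading that is an unknown, increasing, $s$-smooth function of its own bounded index of $d$ characteristics. We show that the distribution of the factors decides whether the model can be estimated efficiently when $d$ is large. If each factor, after rescaling, sometimes dominates the others, then a polynomial-time estimator attains the minimax squared error $N^{-1}+d/(NT)+(NT)^{-2s/(2s+1)}$ up to logarithms. It needs no starting value, no error moments and no shape restriction on the distribution of the characteristics, and $d$ may far exceed $N$. Under an identification condition it recovers the individual factors and indices without rotation. For every other factor distribution, including many of full rank, no fixed power of $d$ is a sufficient sample size for efficient statistical query algorithms.
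\end{abstract}

\noindent{\it Keywords:} Quantile factor model, single-index loadings, minimax rate, computational complexity

\section{Introduction}

Characteristics-based factor models explain risk exposures by observed attributes of the assets (Connor and Linton, 2007; Fan, Liao and Wang, 2016; Kelly, Pruitt and Su, 2019). Their quantile versions describe tail risk and tolerate heavy-tailed returns (Ma, Linton and Gao, 2021; Chen et al., 2023). These models handle many characteristics by making the loadings linear or additive.

Xu and Fan (2025) propose the characteristics-augmented quantile factor (QCF) model, which instead gives every factor its own single-index loading. Their aim is to admit interactions without a curse of dimensionality and without a nonconvex search. Their estimator, however, fits $\binom{m+d-1}{d}$ Hermite coefficients in every period, where $m$ is the sieve order. Its distribution theory takes $d$ fixed and $m^{9d}=o(N)$, while their application has $d=14$. Direct minimization of the check loss uses far fewer parameters, but it amounts to training a two-layer network with unknown activations. This leaves open whether a computationally feasible estimator can exploit the single-index structure.

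This paper answers the question for increasing loading functions. The answer depends on a feature of the latent factors that is different from the usual rank condition. Call a group of at least two factors a \emph{stopping set} if its two largest members are always of comparable size. If there is no stopping set, the minimax rate is attainable in polynomial time, up to logarithms. If there is one, efficient statistical query algorithms can need more than $d^K$ observations, for any $K$.

The reason is that quantiles do not add. In a mean model with full-rank factors, a linear combination of periods isolates one loading. A quantile score reveals the fitting error only after multiplication by an unknown density, which changes with both the characteristics and the period. The loadings must therefore be separated by the factor realizations themselves. We prove that separation up to a fixed constant is enough to make the estimation error vanish at the optimal rate.

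Three strands of literature are closest. The first concerns one monotone index in mean regression, which can be learned for general designs (Kalai and Sastry, 2009; Kakade et al., 2011; Gollakota et al., 2023). We borrow from it the idea of correlating residuals with the index minus the inverse link of the current fit. The second concerns several indices. Known guarantees use Gaussian or log-concave designs (Damian, Lee and Bruna, 2025; Diakonikolas et al., 2025; Diakonikolas, Kane and Ma, 2026), or norm bounds on both inputs and weights (Goel and Klivans, 2019). The third concerns several tasks with shared features. Tripuraneni, Jin and Jordan (2021) treat linear features. Ge et al.\ (2019) learn two-layer networks with a full-rank output layer by isolating one unit at a time. They assume a known ReLU activation, symmetric inputs, independent mean-zero noise, and that all outputs are observed at the same input. Our lower bound shows that full rank no longer suffices under a quantile restriction.

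We make three contributions. First, we give what is, to our knowledge, the first polynomial-time estimator of the QCF model with a near-minimax rate in $(N,T,d)$. Second, we show that it recovers each factor and index without rotation. Third, we prove that our condition on the factor distribution is also necessary for statistical query algorithms. Unlike Xu and Fan (2025), we assume monotone links and bounded indices and factors, and we do not derive limit distributions. Some restriction on the links is needed, because a single smooth non-monotone link can already be hard (Damian et al., 2024).

Section~\ref{s:method} presents the model and the estimator. Section~\ref{s:theory} states the results, and Section~\ref{s:concl} concludes. All proofs are in the Appendix.

We use the following notation. Put $n:=NT$. A prime denotes transposition, a dot denotes differentiation, $\|\cdot\|$ is the Euclidean norm, and $[u]_B$ is $u$ clipped to $[-B,B]$. A \emph{panel function} is a list $v=(v_1,\dots,v_T)$ of functions on $\R^d$. A single function is viewed as a panel function that is constant in $t$. For a law $P$ on $\R^d$ and an array $\psi$, let
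\[
\|v\|_P^2:=\frac1T\sum_t\int v_t^2\,dP,\qquad
\|v\|_n^2:=\frac1n\sum_{i,t}v_t(x_{it})^2,\qquad
\langle\psi,v\rangle_n:=\frac1n\sum_{i,t}\psi_{it}v_t(x_{it}).
\]
The empirical law of all the $x_{it}$ is $P_n$. Positive constants $c,C$ may change from line to line. They depend on the constants in the assumptions but not on $N$, $T$ or $d$. Throughout, $n\ge3$ and $d\le n$.

\section{Methodology}\label{s:method}

\subsection{Model}

Fix $\tau\in(0,1)$. We observe $(x_{it},y_{it})\in\R^d\times\R$ for $i\le N$ and $t\le T$, where
\begin{equation}\label{model}
y_{it}=g_t(x_{it})+\epsilon_{it},\qquad
g_t(x)=\sum_{k=1}^r f_{tk}\,\lambda_k(\theta_k'x)=f_t'\Lambda(x),
\end{equation}
and $\epsilon_{it}$ has conditional $\tau$-quantile zero. The factors $f_t$, links $\lambda_k$ and index vectors $\theta_k$ are all unknown. We condition on the factors. The number $r$ is fixed, while $d$ may grow.

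\subsection{Factor Dominance}

We call $f_1,\dots,f_T$ \emph{$(\eta,\gamma)$-dominant} if there are weights $\omega_1,\dots,\omega_r\in[\gamma,1]$ such that, for each $k$, the set $A_k$ of periods with
\begin{equation}\label{dom}
|f_{tk}|\ge\gamma\qquad\text{and}\qquad\sum_{j\ne k}\omega_j|f_{tj}|\le\eta\,\omega_k|f_{tk}|
\end{equation}
has at least $\gamma T$ elements. The weights reflect the arbitrary scale of a factor. Neither they nor the sets $A_k$ are known. The condition resembles approximate separability in nonnegative matrix factorization (Arora et al., 2012), but $\eta$ will not appear as a bias in our bounds.

Let $\mu$ be a law on $[-1,1]^r$ under which no factor is almost surely zero. A set $S\subseteq\{1,\dots,r\}$ with $|S|\ge2$ is a \emph{stopping set} of $\mu$ if, for some $c_*\in(0,1]$ and $\mu$-almost every $f$,
\begin{equation}\label{stop}
\text{the second largest of }(|f_j|)_{j\in S}\text{ is at least }c_*\max_{j\in S}|f_j|.
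\end{equation}
We take the name from iterative decoding (Di et al., 2002).

\begin{proposition}\label{p:alt}
Exactly one of the following holds.

(i) The law $\mu$ has a stopping set.

(ii) For every $\eta\in(0,1)$ there are $\gamma>0$ and $\omega\in[\gamma,1]^r$ such that each of the $r$ events \eqref{dom} has $\mu$-probability at least $2\gamma$.
\end{proposition}

Case (ii) holds whenever the support of $\mu$ contains a neighborhood of the origin. It also holds for a positive volatility factor paired with a location factor that has zero in its support. Two volatility factors that are uniform on $[1/2,1]^2$ form a stopping set, although their covariance matrix is nonsingular.

\subsection{Estimation}\label{s:est}

The estimator uses $r$ and the constants $s,L,\kappa,\gamma$ of Section~\ref{s:ass}. Set
\[
B:=2rL^2,\qquad B_0:=2B/\gamma^2,\qquad \ell:=\lceil s\rceil-1,\qquad m:=\lceil n^{1/(2s+1)}\rceil.
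\]
Cut $[-B_0,B_0]$ into $m$ equal intervals. Cut $[-B,B]^{r+1}$ into $Q^{r+1}$ equal cubes, where $Q$ is a constant. Let $\mathcal B:=\{b\in n^{-1}\mathbb Z^r:\|b\|_1\le2/\gamma^2\}$.

The first step is a form of gradient boosting (Friedman, 2001). Let $\wh g$ be a current fit with values in $[-B,B]$. For \emph{anchor} periods $\bt=(t_1,\dots,t_r)$, write $\wh g_\bt:=(\wh g_{t_1},\dots,\wh g_{t_r})'$. We use two kinds of search direction.
\begin{itemize}
\item A \emph{pooled direction} is $v_t(x)=a_t\,\beta'H(x)$ with $a\in\{-1,1\}^T$. For some $\bt$ and $b\in\mathcal B$, put $\xi(x):=b'\wh g_\bt(x)$. The vector $H(x)$ stacks $x$ and the functions $\xi(x)^j1\{\xi(x)\in I\}$, for $0\le j\le\ell$ and each of the $m$ intervals $I$.
\item A \emph{local direction} is $v_t(x)=\beta_t'U_t(x)$, with $\beta:=(\beta_1',\dots,\beta_T')'$. For some $\bt$, the vector $U_t(x)$ stacks the coordinates of $(\wh g_t(x),\wh g_\bt(x))$, multiplied by the indicator that this point lies in each of the cubes.
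\end{itemize}
Pooled directions carry the high-dimensional and nonparametric terms, and share them across periods. Local directions have a bounded number of coefficients per period. The \emph{gain} of a direction is
\[
\Phi(v):=2\langle\psi,v\rangle_n-\|v\|_n^2-n^{-2}\|\beta\|^2,\qquad
\psi_{it}:=\tau-1\{y_{it}\le\wh g_t(x_{it})\}.
\]

For the second step, let $\mathcal S$ be the set of continuous $\phi:\R\to\R$ that are polynomials of degree at most $\ell$ on each of the $m$ intervals, have slope one outside $[-B_0,B_0]$, and satisfy $|\phi(0)|\le2L^2$ and $1/(2L)\le\dot\phi\le2L$. This set is convex.

\medskip\hrule
\textbf{Algorithm 1.}

\textbf{Step 1 (quantile surface).} Start from $\wh g=0$ and repeat the following $J$ times. Find a direction $\wh v$ whose gain is at least half the largest gain, with $\beta$ optimal given the other choices. Round its coefficients toward zero to multiples of $n^{-3}$, obtaining $\bar v$. Replace $\wh g$ by $[\wh g+\bar v/\kappa]_B$.

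\textbf{Step 2 (candidate loadings).} For every $\bt$ and $b\in\mathcal B$, minimize $\|\theta'x-\phi(b'\wh g_\bt(x))\|_{P_n}$ over $\|\theta\|\le1$ and $\phi\in\mathcal S$. Record the candidate loading $[\phi^{-1}(\theta'x)]_B$.

\textbf{Step 3 (factors).} Choose $r$ candidates $\wh\Lambda_k(x)=\wh\lambda_k(\wh\theta_k'x)$ and vectors $\wh f_t\in[-1,1]^r$ to minimize $\|\wt g-\wh g\|_{P_n}$, where $\wt g_t:=\wh f_t'\wh\Lambda$.
\smallskip\hrule\medskip

Every step takes polynomial time. Maximizing $\Phi$ over $\beta$ is a ridge regression. For a pooled direction, $\|v\|_n$ does not depend on $a$. The maximized gain is therefore $a'Ma$, where $M$ is the positive semidefinite matrix with entries
\[
M_{tu}=z_t'\Big(\int HH'\,dP_n+n^{-2}I\Big)^{-1}z_u,\qquad z_t:=\frac1n\sum_i\psi_{it}H(x_{it}).
\]
Nesterov (1998) shows that, for such $M$, a semidefinite program followed by random rounding gives signs $a$ with $\E[a'Ma]\ge(2/\pi)\max_{a\in\{-1,1\}^T}a'Ma$. One rounding thus reaches half the maximum with probability at least $4/\pi-1$. We repeat it until the failure probability is below $1/(Jn)$, and enumerate $(\bt,b)$. Step 2 is a semidefinite program for each $(\bt,b)$. Step 3 is a box-constrained least squares problem for each choice of candidates. As is customary, we treat these convex programs as solved exactly.

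\section{Asymptotic Theory}\label{s:theory}

\subsection{Assumptions}\label{s:ass}

Fix $s>1$, $L\ge1$, $\kappa\ge1$, $\gamma\in(0,1]$ and an integer $q\ge0$.

\begin{assumption}\label{a:x}
The paths $(x_{it})_{t\le T}$ are independent across $i$, and each is $q$-dependent. The average law $P:=N^{-1}\sum_i\mathrm{Law}(x_{it})$ does not depend on $t$. Moreover $\|\theta_k\|\le1$, and $P$-almost surely $\|x\|\le n$ and $|\theta_k'x|\le L$.
\end{assumption}

The law $P$ is unknown and may be discrete, skewed or collinear. Each unit may have its own law, so nonrandom time-invariant characteristics are included. For bounded $T$, serial dependence is unrestricted. The vector $x$ may contain transformations of the raw characteristics. For example, loadings that are quadratic in an index are covered by including pairwise products.

\begin{assumption}\label{a:link}
We have $|f_{tk}|\le1$, $|\lambda_k(0)|\le L$ and $1/L\le\dot\lambda_k\le L$ on $\R$. The derivatives of $\lambda_k$ of orders $1,\dots,\ell$ are bounded by $L$, and the last is H\"older with exponent $s-\ell$ and constant $L$.
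\end{assumption}

It follows that $|\Lambda_k|\le B$ and $|g_t|\le B$ almost surely. The inverse $\phi_k:=\lambda_k^{-1}$ satisfies $1/L\le\dot\phi_k\le L$ and has the same smoothness with a constant $C$.

\begin{assumption}\label{a:err}
Given $X:=(x_{it})_{i,t}$, the errors are independent. Their conditional distribution functions $G_{it}$ are $\kappa$-Lipschitz, with $G_{it}(0)=\tau$ and $|G_{it}(u)-\tau|\ge|u|/\kappa$ for $|u|\le2B$.
\end{assumption}

The bounds hold for some $\kappa$ if the densities are uniformly bounded above, and uniformly bounded below near zero. The $G_{it}$ may otherwise depend on the characteristics and factors in any way.

The last assumption is used only to recover individual parameters. Let $V$ be the span of $\theta_1,\dots,\theta_r$.

\begin{assumption}\label{a:id}
The $\theta_k$ have unit norm, and the following hold for some $c_0>0$.

(i) $|\theta_j'\theta_k|\le1-c_0$ for $j\ne k$.

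(ii) For every $w\in\R^d$, the law under $P$ of the projection of $x$ on $V+\R w$ is at least $c_0$ times Lebesgue measure on the unit ball of that space.

(iii) $\int_{z\in V,\,\|z\|\le1/2}\{\sum_kb_k\dot\lambda_k(\theta_k'z)\}^2dz\ge c_0\|b\|^2$ for all $b\in\R^r$.
\end{assumption}

For linearly independent $\theta_k$, part (iii) holds for some $c_0$ exactly when at most one link is affine on $[-1/2,1/2]$.

\subsection{Asymptotic Properties}

Define
\[
\delta_{NT}^2:=\Big\{\frac1N+\frac d{NT}+(NT)^{-2s/(2s+1)}\Big\}\log^2(NT).
\]

\begin{theorem}\label{t:main}
Suppose Assumptions~\ref{a:x}--\ref{a:err} hold and the factors are $(\eta,\gamma)$-dominant with $\eta=1/(12\kappa^2L^2)$. There are constants $Q,C_1,C$, depending only on $r,q,s,L,\kappa,\gamma$, such that Algorithm 1 with $J=\lceil C_1\log n\rceil$ runs in time $Cn^{O(r^2)}$ and, with probability at least $1-C/n$,
\[
\frac1T\sum_{t=1}^T\int\Big\{\sum_{k=1}^r\wh f_{tk}\wh\lambda_k(\wh\theta_k'x)-g_t(x)\Big\}^2dP(x)\le C\delta_{NT}^2.
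\]
\end{theorem}

The three terms are the costs of the factors, the indices and the links. The last two involve the whole panel. Consistency needs only that $N$ and $NT/d$ grow faster than $\log^2n$, so even a linear regression within one period may be infeasible. The next result shows that no estimator improves the rate by more than the logarithms.

\begin{theorem}\label{t:minimax}
Let $T\ge r$, $L\ge2$ and $\gamma\le1/(4r)$, and let $\kappa$ be large enough given $r,L,\tau$. Over the models covered by Theorem~\ref{t:main}, every estimator $\wt g$ has $\sup\E\|\wt g-g\|_P^2\ge c\,\delta_{NT}^2/\log^2n$.
\end{theorem}

Xu and Fan (2025) fix the rotation by taking the factors orthonormal and the loading coefficients orthogonal. This restricts the model, because a rotation of single-index loadings is generally not single-index. For the same reason, no such restriction is needed.

\begin{theorem}\label{t:rot}
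Add Assumption~\ref{a:id} to Theorem~\ref{t:main}, and let $\delta_{NT}$ be below a small constant. With probability at least $1-C/n$, there are a relabeling of the estimates and scalars $c\le|\alpha_k|\le C$ such that, for every $k$,
\[
\min_\pm\bigg\|\frac{\wh\theta_k}{\|\wh\theta_k\|}\pm\theta_k\bigg\|^2
+\|\wh\Lambda_k-\alpha_k\Lambda_k\|_P^2
+\frac1T\sum_t(\alpha_k\wh f_{tk}-f_{tk})^2\le C\delta_{NT}^2.
\]
\end{theorem}

For the converse, take the observations to be independent, and identically distributed within each period. A \emph{statistical query} (SQ) algorithm (Kearns, 1998) adaptively chooses a period $t$ and a function $\varphi$ with values in $[-1,1]$. It receives $\E\varphi(x_{it},y_{it})$ up to an adversarial error bounded by a given tolerance. Tolerance $d^{-K}$ corresponds to the accuracy of an average of $d^{2K}$ observations.

\begin{theorem}\label{t:sq}
Fix $S$ with $|S|\ge2$, $c_*\in(0,1]$ and an integer $K\ge1$. There are constants $L,\kappa,c$ such that the following holds for infinitely many $d$, every $T$, and all $f_1,\dots,f_T\in[-1,1]^r$ that satisfy \eqref{stop}.

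For every randomized SQ algorithm that makes at most $\exp(cd^{1/3})$ queries of tolerance $d^{-K}$, there is a model satisfying Assumptions~\ref{a:x}--\ref{a:err} on which its output obeys
\[
\|\wt g-g\|_P^2\ge\frac1{4T}\sum_{t=1}^T\sum_{k\in S}f_{tk}^2
\]
with probability at least $3/4$. The characteristics are i.i.d.\ and isotropic with $\|x\|=\sqrt d$. The algorithm may be told $P$, the links and all the factors.
\end{theorem}

The proof uses the correlation method of Feldman et al.\ (2017) on a design modeled on planted constraint satisfaction (Feldman, Perkins and Vempala, 2018). Hiding a signal by matching moments follows Diakonikolas, Kane and Stewart (2017), and the duality with sign-matching polynomials follows Diakonikolas et al.\ (2022). Here an entire conditional distribution with a prescribed quantile must be hidden, with the same increasing links for all factor values.

Proposition~\ref{p:alt} and the ergodic theorem turn Theorems~\ref{t:main} and~\ref{t:sq} into a dichotomy.

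\begin{corollary}
Let $(f_t)$ be stationary and ergodic with law $\mu$ as in Proposition~\ref{p:alt}.

(i) If $\mu$ has no stopping set, then for all $q,s,L,\kappa$ the rate $\delta_{NT}$ is attained in polynomial time, almost surely for all large $T$.

(ii) If $\mu$ has a stopping set, then for every $K$ there are $L,\kappa$ for which no SQ algorithm with polynomially many queries in $d$, each of tolerance $d^{-K}$, is uniformly consistent as $d,T\to\infty$.
\end{corollary}

\section{Conclusion}\label{s:concl}

Increasing single-index loadings remove the curse of dimensionality from the quantile factor model, both statistically and computationally, when the factor distribution has no stopping set. Within the SQ framework this condition is also necessary.

The constants in our upper bound are large, and we make no claim about numerical performance. The rate in Theorem~\ref{t:rot} need not be optimal for the indices taken alone. Inference on the indices in high dimensions, and a converse beyond SQ algorithms, are left for future work.

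\section*{References}
{\small
Arora, S., Ge, R., Kannan, R. and Moitra, A. (2012). Computing a nonnegative matrix factorization, provably. \emph{STOC}.

Chen, L., Dolado, J., Gonzalo, J. and Pan, H. (2023). Estimation of characteristics-based quantile factor models. Preprint.

Connor, G. and Linton, O. (2007). Semiparametric estimation of a characteristic-based factor model of common stock returns. \emph{J. Empirical Finance} 14.

Damian, A., Lee, J. and Bruna, J. (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

Damian, A., Pillaud-Vivien, L., Lee, J. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. \emph{COLT}.

Di, C., Proietti, D., Telatar, E., Richardson, T. and Urbanke, R. (2002). Finite-length analysis of low-density parity-check codes on the binary erasure channel. \emph{IEEE Trans. Inform. Theory} 48.

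Diakonikolas, I., Iakovidis, G., Kane, D. and Ren, L. (2025). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

Diakonikolas, I., Kane, D., Kontonis, V., Tzamos, C. and Zarifis, N. (2022). Learning general halfspaces with general Massart noise under the Gaussian distribution. \emph{STOC}.

Diakonikolas, I., Kane, D. and Ma, M. (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.

Fan, J., Liao, Y. and Wang, W. (2016). Projected principal component analysis in factor models. \emph{Ann. Statist.} 44.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. \emph{J. ACM} 64.

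Feldman, V., Perkins, W. and Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. \emph{SIAM J. Comput.} 47.

Friedman, J. (2001). Greedy function approximation: A gradient boosting machine. \emph{Ann. Statist.} 29.

Ge, R., Kuditipudi, R., Li, Z. and Wang, X. (2019). Learning two-layer neural networks with symmetric inputs. \emph{ICLR}.

Goel, S. and Klivans, A. (2019). Learning neural networks with two nonlinear layers in polynomial time. \emph{COLT}.

Gollakota, A., Gopalan, P., Klivans, A. and Stavropoulos, K. (2023). Agnostically learning single-index models using omnipredictors. \emph{NeurIPS}.

Kakade, S., Kalai, A., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. \emph{NeurIPS}.

Kalai, A. and Sastry, R. (2009). The Isotron algorithm: High-dimensional isotonic regression. \emph{COLT}.

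Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45.

Kelly, B., Pruitt, S. and Su, Y. (2019). Characteristics are covariances: A unified model of risk and return. \emph{J. Financial Economics} 134.

Ma, S., Linton, O. and Gao, J. (2021). Estimation and inference in semiparametric quantile factor models. \emph{J. Econometrics} 222.

Minsky, M. and Papert, S. (1969). \emph{Perceptrons}. MIT Press.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.} 9.

Powell, J., Stock, J. and Stoker, T. (1989). Semiparametric estimation of index coefficients. \emph{Econometrica} 57.

Tripuraneni, N., Jin, C. and Jordan, M. (2021). Provable meta-learning of linear representations. \emph{ICML}.

Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Xu, R. and Fan, Q. (2025). Single-index quantile factor model with observed characteristics. arXiv:2506.19586.
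\par}

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{A.\arabic{equation}}

Section~\ref{ap:dom} treats the dominance condition. Section~\ref{ap:main} proves the theorems, using three lemmas that are proved in Section~\ref{ap:lem}.

\section{Understanding the Dominance Condition}\label{ap:dom}

\begin{proof}[Proof of Proposition~\ref{p:alt}]
Let $S$ be a stopping set and $\eta<c_*$. Given any weights, take $k\in S$ with the smallest weight. On the event \eqref{dom}, $f_k\ne0$ and $|f_j|\le\eta|f_k|$ for all $j\in S\setminus\{k\}$. This event is null by \eqref{stop}, so (ii) fails.

Now suppose there is no stopping set. Every $S$ with $|S|\ge2$ then contains some $k$ with $\mu(\max_{j\in S\setminus\{k\}}|f_j|<c|f_k|)>0$ for all $c>0$. Indeed, some $k$ works for each small $c$, and hence one $k$ works along a sequence $c\downarrow0$. Remove such indices one at a time from $\{1,\dots,r\}$, and label them $1,\dots,r$ in order of removal.

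Choose the weights backward from $\omega_r=1$. Once $\omega_k$ is fixed, there is $\gamma_k\in(0,1]$ such that
\[
|f_k|\ge\gamma_k,\qquad\sum_{j>k}|f_j|\le\eta\omega_k|f_k|/2
\]
has positive probability. Require $0<\omega_j\le\eta\omega_k\gamma_k/(2r)$ for all $j<k$. The displayed event then implies the second inequality in \eqref{dom}. Taking $\gamma$ small enough gives (ii).
\end{proof}

We record one consequence of dominance with $\eta\le1/2$. Choose any $t_k\in A_k$, and let $F_\bt$ be the matrix with rows $f_{t_k}'$. For $v\in\R^r$, take $k$ maximizing $|v_k|/\omega_k$. Then $|f_{t_k}'v|\ge(1-\eta)|f_{t_kk}||v_k|\ge\gamma^2\|v\|_\infty/2$. Hence
\begin{equation}\label{inv}
F_\bt\text{ is invertible, and each row of }F_\bt^{-1}\text{ has }\ell_1\text{-norm at most }2/\gamma^2.
\end{equation}

\section{Proof of the Main Results}\label{ap:main}

Put $p:=T+d+m$ and $\delta^2:=Jp\log n/n$. Then $m^{-2s}\le m/n\le\delta^2$. Until $J$ is chosen, the constants do not depend on it.

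\begin{proof}[Proof of Theorem~\ref{t:main}]
The running time follows from Section~\ref{s:est}.

\emph{1. The possible iterates.} At a ridge optimum,
\begin{equation}\label{ridge}
\Phi(\wh v)=\|\wh v\|_n^2+n^{-2}\|\wh\beta\|^2\le1.
\end{equation}
Thus $\|\wh\beta\|\le n$, and each rounded coefficient takes at most $2n^4+1$ values. An update is determined by its type, by $(\bt,b,a)$, and by at most $Cp$ such coefficients. All iterates therefore lie in a nonrandom set $\mathcal G$ with $\log|\mathcal G|\le Cn\delta^2$.

For each $\wh g\in\mathcal G$, put $R:=g-\wh g$ and fix the nonrandom objects $A,a,h,u,D,e$ of Lemma~\ref{l:key}. Apply Lemma~\ref{l:conc}(i) to $R$, $R1_A$, $h$, $u$, $e$ and $(T^{-1}\sum_tR_t^2)^{1/2}$, for all $\wh g\in\mathcal G$. We work on this event, the event of Lemma~\ref{l:conc}(ii), and the event that all $J$ searches succeed.

\emph{2. Some direction has a large gain.} Fix $\wh g\in\mathcal G$. By Assumption~\ref{a:err},
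\[
\bar\psi_{it}:=\E[\psi_{it}\mid X]=\tau-G_{it}(-R_t(x_{it}))=W_{it}R_t(x_{it}),\qquad1/\kappa\le W_{it}\le\kappa.
\]
Since $D\ge1/L$, we have pointwise
\[
WR(DR+e)\ge\frac{R^2}{\kappa L}-\kappa|R||e|\ge\frac{R^2}{2\kappa L}-\frac{\kappa^3L}2e^2.
\]
Sum over the observations with $t\in A$, and use Lemmas~\ref{l:key} and~\ref{l:conc}(i):
\begin{align*}
\langle\bar\psi,ah+u\rangle_n
&\ge\frac{\|R1_A\|_P^2}{4\kappa L}-\kappa^3L\|e\|_P^2-C\delta^2\\
&\ge\Big(\frac1{4\kappa L}-18\kappa^3L^3\eta^2\Big)\|R1_A\|_P^2-C\delta^2
\ \ge\ c\|R\|_P^2-C\delta^2.
\end{align*}
The last step holds because the bracket equals $1/(8\kappa L)$.

The left side is affine in $a\in[-1,1]^T$, so some sign vector $a^*$ does at least as well. Hence one of the directions $v=a^*h$ and $v=u$ satisfies $\langle\bar\psi,v\rangle_n\ge c\|R\|_P^2-C\delta^2$. Both satisfy $\|v\|_n^2\le C(\|R\|_P^2+\delta^2)$, and both have ridge penalty at most $C/n$. By Lemma~\ref{l:conc}(ii), the lower bound also holds for $\langle\psi,v\rangle_n$ with new constants. Multiplying $v$ by a small constant gives gain at least $c\|R\|_P^2-C\delta^2$. Therefore
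\begin{equation}\label{gain}
\Phi(\wh v)\ge c\|R\|_P^2-C\delta^2.
\end{equation}

\emph{3. Contraction.} Define
\[
\Psi_{it}(u):=\int_0^u\{G_{it}(z)-\tau\}\,dz,\qquad
\mathcal L(\wh g):=\frac1n\sum_{i,t}\Psi_{it}\big(\wh g_t(x_{it})-g_t(x_{it})\big).
\]
Each $\Psi_{it}$ is convex, $1$-Lipschitz and minimized at zero, and its derivative is $\kappa$-Lipschitz. For $\wh g\in\mathcal G$,
\begin{equation}\label{curv}
\|R\|_n^2/(2\kappa)\le\mathcal L(\wh g)\le\kappa\|R\|_n^2/2.
\end{equation}
Smoothness, Lemma~\ref{l:conc}(ii) and \eqref{ridge} give
\[
2\kappa\{\mathcal L(\wh g)-\mathcal L(\wh g+\wh v/\kappa)\}
\ge2\langle\bar\psi,\wh v\rangle_n-\|\wh v\|_n^2
\ge\Phi(\wh v)-C\delta\|\wh v\|_n
\ge\tfrac12\Phi(\wh v)-C\delta^2.
\]
Rounding changes $\wh v$ at each observation by at most $n^{-3}(\sqrt d\,n+C)\le C/n$. Clipping cannot increase $\mathcal L$, because $|g_t|\le B$. By \eqref{gain}, \eqref{curv} and Lemma~\ref{l:conc}(i), the next iterate $\wh g^+$ satisfies
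\[
\mathcal L(\wh g^+)\le(1-c_1)\mathcal L(\wh g)+C\delta^2
\]
for a constant $c_1\in(0,1)$. Also $\mathcal L(0)\le B$. Now take $J=\lceil c_1^{-1}\log n\rceil$. Then $\delta\le C\delta_{NT}$, and the last iterate has $\mathcal L(\wh g)\le C\delta^2$. By \eqref{curv} and the event in part 1,
\begin{equation}\label{first}
\|\wh g-g\|_P+\|\wh g-g\|_{P_n}\le C\delta.
\end{equation}

\emph{4. Steps 2 and 3.} We may assume that $n$ exceeds a large constant, since $|\wt g_t|\le rB$. By \eqref{first}, each $A_k$ contains a period $t_k$ with $\|\wh g_{t_k}-g_{t_k}\|_{P_n}\le C\delta$. Let $b\in\mathcal B$ be the $k$th row of $F_\bt^{-1}$, rounded toward zero, and put $\xi:=b'\wh g_\bt$. By \eqref{inv}, $\|\xi-\Lambda_k\|_{P_n}\le C\delta$.

Interpolate $\phi_k$ on each of the $m$ intervals at $\ell+1$ equally spaced nodes, endpoints included. The error is at most $Cm^{-s}$, and the error in the derivative is at most $Cm^{1-s}$. The interpolant, extended with slope one, therefore lies in $\mathcal S$. Since $\theta_k'x=\phi_k(\Lambda_k(x))$, the minimum in Step 2 for this $(\bt,b)$ is at most $C\delta$. The inverse of any $\phi\in\mathcal S$ is $2L$-Lipschitz. So the minimizer has $\|\phi^{-1}(\theta'x)-\xi\|_{P_n}\le C\delta$, and its clipped version is within $C\delta$ of $\Lambda_k$.

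These $r$ candidates and the true factors are feasible in Step 3. It follows that $\|\wt g-\wh g\|_{P_n}\le C\delta$, and hence $\|\wt g-g\|_{P_n}\le C\delta$.

It remains to replace $P_n$ by $P$. Discretize $\theta$, $\phi\in\mathcal S$ and the $\wh f_t$ at scale $n^{-2}$. Inversion is $2L$-Lipschitz on $\mathcal S$ in the supremum norm. The possible outputs thus have a nonrandom uniform $C/n$-net on $\{\|x\|\le n\}$, of log-cardinality at most $Cp\log n$. Apply Lemma~\ref{l:conc}(i) to $\{T^{-1}\sum_t(g^\circ_t-g_t)^2\}^{1/2}$ for each $g^\circ$ in the net. This gives $\|\wt g-g\|_P\le C\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:minimax}]
Take i.i.d.\ characteristics and unit-variance normal errors with $\tau$-quantile zero. Let $k(t)$ cycle through $1,\dots,r$, and let $\mathbf e_j$ denote coordinate vectors. Unless stated otherwise, $f_t=\mathbf e_{k(t)}$, $\theta_k=\mathbf e_1$ and $\lambda_k(z)=z$. Consider three families indexed by sign vectors $\sigma$.
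\begin{itemize}
\item With $T$ signs: $x=\mathbf e_1$ and $f_t=\{1/2+\sigma_t/(4\sqrt N)\}\mathbf e_{k(t)}$.
\item With $d$ signs: $x$ is uniform on $\{\sqrt d\,\mathbf e_j:j\le d\}$ and $\theta_k=\sigma/\sqrt n$.
\item With $m$ signs: $x=z\mathbf e_1$ with $z$ uniform on $[0,1]$, and $\lambda_k(z)=z+cm^{-s}\sum_{j=0}^{m-1}\sigma_j\varphi(mz-j)$. Here $\varphi\ne0$ is smooth and supported in $(0,1)$, and $c$ is small.
\end{itemize}
All satisfy the assumptions. In each family, different signs affect $g$ on disjoint sets of $(t,x)$. Changing one sign moves $g$ by a squared distance of order $1/n$, so the Kullback--Leibler divergence between the two samples is bounded. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the risk below by $c/n$ times the number of signs. The largest of the three bounds is at least $c(T+d+m)/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rot}]
We use weighted average derivatives, as in Powell, Stock and Stoker (1989). Fix $w\in\R^d$. On $V+\R w$, take a smooth radial cutoff $\chi\ge0$ that is supported in the unit ball and equals one on the ball of radius $3/4$. By Assumption~\ref{a:id}(iii), the matrix with entries $\int\chi(z)\dot\lambda_j(\theta_j'z)\dot\lambda_k(\theta_k'z)\,dz$ has smallest eigenvalue at least $c$. It keeps a bounded inverse when $\dot\lambda_j$ is mollified at a small constant scale. Taking linear combinations gives smooth functions $\varphi_1,\dots,\varphi_r$, supported in the unit ball, with
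\[
\|\nabla\varphi_j\|\le C,\qquad\int\varphi_j(z)\dot\lambda_k(\theta_k'z)\,dz=1\{j=k\}.
\]
Let $v$ be a Lipschitz function of the projection of $x$ on $V+\R w$. Integration by parts and Assumption~\ref{a:id}(ii) give $\|\int\varphi_j\nabla v\|\le C\|v\|_P$. The integral equals $b_j\theta_j$ for $v=b'\Lambda$, and it lies in $\R w$ if $v$ is a function of $w'x$. Hence, for every Lipschitz $\lambda$,
\begin{equation}\label{ident}
|b_j|\operatorname{dist}(\theta_j,\R w)\le C\|b'\Lambda-\lambda(w'x)\|_P,\qquad j=1,\dots,r.
\end{equation}
Taking $w=0$ and $\lambda=0$ gives
\begin{equation}\label{perv}
\|b\|\le C\|b'\Lambda\|_P.
\end{equation}

On the event of Theorem~\ref{t:main}, choose $t_k\in A_k$ with $\|\wt g_{t_k}-g_{t_k}\|_P\le C\delta$. By \eqref{inv}, $\Lambda$ is within $C\delta$ of $\Gamma\wh\Lambda$ in $L^2(P)$ for a bounded matrix $\Gamma$. By \eqref{perv}, $c\le C\|\Gamma'b\|+C\delta$ for all unit vectors $b$. For small $\delta$, the matrix $\Gamma^{-1}$ is therefore bounded, and $\wh\Lambda$ is within $C\delta$ of $\Gamma^{-1}\Lambda$.

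Let $b$ be row $l$ of $\Gamma^{-1}$. Some coordinate has $|b_k|\ge c$. Then \eqref{ident} gives $\operatorname{dist}(\theta_k,\R\wh\theta_l)\le C\delta$, and in particular $\wh\theta_l\ne0$. By Assumption~\ref{a:id}(i), the other $\theta_j$ are at distance at least $c$ from this line. So $|b_j|\le C\delta$ for $j\ne k$. Distinct rows select distinct $k$, because $\Gamma$ is bounded.

After relabeling, $\Gamma^{-1}$ is within $C\delta$ of $\operatorname{diag}(\alpha_k)$ with $c\le|\alpha_k|\le C$. This proves the bounds for the indices and the loadings. Finally,
\[
\Big\|\sum_k(\alpha_k\wh f_{tk}-f_{tk})\Lambda_k\Big\|_P\le\|\wt g_t-g_t\|_P+C\delta,
\]
and \eqref{perv} gives the bound for the factors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sq}]
Use the links, the integer $k_0$ and the notation of Lemma~\ref{l:flat}, with $K_0=6K+3$. For $j\notin S$, take $\theta_j=0$ and $\lambda_j(z)=z$. Choose $L\ge\sqrt{k_0}$ so that Assumption~\ref{a:link} holds.

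\emph{1. The design.} Let $d=|S|k_0M$ with $M$ large. Split $x$ into independent blocks $x^{jl}\in\R^M$, for $j\in S$ and $l\le k_0$. Each block is uniform on $\{\pm\sqrt M\mathbf e_1,\dots,\pm\sqrt M\mathbf e_M\}$. For $\sigma\in\{-1,1\}^d$, the variables $\zeta_{jl}:=(\sigma^{jl})'x^{jl}/\sqrt M$ are independent uniform signs. Let $\theta_j$ equal $\sigma^{jl}/\sqrt{k_0M}$ on the blocks $(j,l)$ and zero elsewhere. Then $\|\theta_j\|=1$ and $\theta_j'x=k_0^{-1/2}\sum_l\zeta_{jl}=z_j$.

\emph{2. The responses.} If $(f_{tj})_{j\in S}=\rho f$ with $f\in\mathcal F$ and $\rho>0$, put $w_t(y,z):=w_f(y/\rho,z)$. If that vector is zero, put $w_t:=1$. Regard $g_t$ as a function of $z$. In both cases, $w_t(y,\cdot)$ and $\int_0^{g_t(z)}w_t(y,z)\,dy$ are flat. Define the conditional distribution function of $y_{it}$ by
\[
F_t(y\mid z):=\tau+c_2\int_{g_t(z)}^yw_t(u,z)\,du\quad\text{for }|y|\le3B,\qquad
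c_2:=\frac{\min(\tau,1-\tau)}{4B\bar w}.
\]
Continue it linearly to $0$ at $-3B-1$ and to $1$ at $3B+1$. Its $\tau$-quantile is $g_t(z)$. Its density $\varrho_t(y\mid z)$ is at most $1$, and is at least $c_2$ on $[-3B,3B]$. So Assumption~\ref{a:err} holds with $\kappa=1/c_2$.

The functions $F_t(\pm3B\mid\cdot)$ are flat, so $\varrho_t(y\mid\cdot)$ is flat for every $y$. For a set $A$ of blocks, let $\zeta_A:=\prod_{(j,l)\in A}\zeta_{jl}$. By symmetrization (Minsky and Papert, 1969), $\E[\zeta_A\mid z]$ is a polynomial in $z$ of degree at most $|A|$. The Fourier expansion in $\zeta$ therefore has the form
\[
\varrho_t(y\mid z)=\bar\varrho_t(y)+\Xi_\sigma(x,y),\qquad
\Xi_\sigma:=\sum_{|A|>K_0}c_{t,A}(y)\zeta_A,
\]
where $\bar\varrho_t$ and $c_{t,A}$ do not depend on $\sigma$.

\emph{3. The queries.} By Hoeffding's inequality and a union bound, there is a set $\Sigma$ of $\lfloor\exp(M^{1/3}/8)\rfloor$ sign vectors such that $|(\sigma^{jl})'\wt\sigma^{jl}|\le M^{2/3}$ for all blocks and all distinct $\sigma,\wt\sigma\in\Sigma$. Independence of the blocks gives
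\begin{equation}\label{corr}
\E[\zeta_A^\sigma\zeta_{A'}^{\wt\sigma}]=1\{A=A'\}\prod_{(j,l)\in A}(\sigma^{jl})'\wt\sigma^{jl}/M.
\end{equation}
Work in $L^2$ of $P$ times Lebesgue measure on $[-3B-1,3B+1]$. Then $\|\Xi_\sigma\|^2\le C$, and $|\langle\Xi_\sigma,\Xi_{\wt\sigma}\rangle|\le CM^{-2K-1}$ for distinct members of $\Sigma$.

Fix a query $(t,\varphi)$. Suppose that $n_0$ members of $\Sigma$ have $|\langle\varphi,\Xi_\sigma\rangle|>d^{-K}$. Add these with the appropriate signs and apply the Cauchy--Schwarz inequality:
\[
n_0^2d^{-2K}\le C(n_0+n_0^2M^{-2K-1}).
\]
Thus $n_0\le Cd^{2K}$ for large $M$.

Let the oracle answer with the expectation under $P\times\bar\varrho_t$ whenever that is valid, and with the true expectation otherwise. Fix the algorithm's random seed and run it with the former answers. For small $c$ and large $d$, all $\exp(cd^{1/3})$ answers are valid for at least $9/10$ of $\Sigma$. The output is the same on all those models.

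\emph{4. Separation.} The links are odd and satisfy $|\lambda_j(z)|\ge|z|$. So each $g_t^\sigma$ has mean zero, and the common value $\Upsilon:=\|g^\sigma\|_P^2$ is at least $T^{-1}\sum_t\sum_{j\in S}f_{tj}^2$. By \eqref{corr}, $\|g^\sigma-g^{\wt\sigma}\|_P^2\ge2(1-M^{-1/3})\Upsilon\ge\Upsilon$. A fixed output thus has squared error below $\Upsilon/4$ for at most one $\sigma$. Averaging over $\Sigma$ and the seed completes the proof.
\end{proof}

\section{Preliminary Lemmas}\label{ap:lem}

The first lemma is the core of the upper bound. It applies to every fit, however far from the truth.

\begin{lemma}\label{l:key}
Assume the conditions of Theorem~\ref{t:main}, and let $Q$ be a large enough constant. Let $\wh g$ take values in $[-B,B]$ and put $R:=g-\wh g$. There are a set $A$ of periods, a vector $a\in[-1,1]^T$, a function $h=\beta'H$ and a local direction $u$ such that
\[
a_th+u_t=D_tR_t+e_t\quad(t\in A),\qquad a_t=u_t=e_t=0\quad(t\notin A),
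\]
where $1/L\le D_t(x)\le L$. Writing $(R1_A)_t:=R_t1\{t\in A\}$, we have
\[
\|R1_A\|_P\ge c\|R\|_P,\qquad
\|e\|_P\le3L\eta\|R1_A\|_P+C\delta,\qquad
\|h\|_P+\|u\|_P\le C(\|R\|_P+\delta).
\]
The functions $h,u,e$ are bounded by $C$ almost surely, and so are the coefficients of $h$ and $u$.
\end{lemma}

\begin{proof}
For each $j$, choose $t_j\in A_j$ to minimize $\|R_t\|_P/|f_{tj}|$. Put
\[
\wt\Lambda:=F_\bt^{-1}\wh g_\bt,\qquad\Delta:=\Lambda-\wt\Lambda,\qquad
w_t:=f_t'\wt\Lambda-\wh g_t=R_t-f_t'\Delta.
\]
By \eqref{inv}, $\wt\Lambda$ and $w_t$ are linear in $(\wh g_t,\wh g_\bt)$ with bounded coefficients. Also $R_{t_j}=f_{t_j}'\Delta$.

Fix $k$ maximizing $\|\Delta_k\|_P/\omega_k$, and put $E_t:=\sum_{j\ne k}f_{tj}\Delta_j$. For $t\in A_k$, \eqref{dom} gives $\|E_t\|_P\le\eta|f_{tk}|\|\Delta_k\|_P$. In particular, $\|R_{t_k}\|_P\ge|f_{t_kk}|\|\Delta_k\|_P/2$. By the choice of $t_k$, every $t\in A_k$ satisfies
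\begin{equation}\label{three}
|f_{tk}|\|\Delta_k\|_P\le2\|R_t\|_P,\qquad
\|E_t\|_P\le2\eta\|R_t\|_P,\qquad
\|w_t\|_P\le4\|R_t\|_P.
\end{equation}
Squaring the first inequality and summing over $A_k$ gives
\begin{equation}\label{Dk}
\|\Delta_k\|_P\le2\gamma^{-3/2}\|R1_{A_k}\|_P.
\end{equation}

\emph{Case 1: $r\|\Delta_k\|_P/\gamma\le\eta\|R\|_P$.} Then $\|f_t'\Delta\|_P\le\eta\|R\|_P$ for every $t$. Let $A$ contain all periods, and take $a=0$, $h=0$, $u=w$, $D=1$ and $e_t=-f_t'\Delta$. All claims follow.

\emph{Case 2: $r\|\Delta_k\|_P/\gamma>\eta\|R\|_P$.} Take $A=A_k$ and $a_t=f_{tk}$ on $A$. By \eqref{Dk}, $\|R1_A\|_P\ge c\|R\|_P$. For $t\in A$, put $\check\Lambda_t:=\wt\Lambda_k-w_t/f_{tk}$. Then $f_{tk}(\Lambda_k-\check\Lambda_t)=R_t-E_t$. Since $\theta_k'x=\phi_k(\Lambda_k)$,
\begin{equation}\label{split}
f_{tk}\underbrace{\{\theta_k'x-\phi_k(\wt\Lambda_k)\}}_{h^*}
+\underbrace{f_{tk}\{\phi_k(\wt\Lambda_k)-\phi_k(\check\Lambda_t)\}}_{u_t^*}
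=D_t(R_t-E_t),
\end{equation}
where $D_t\in[1/L,L]$ is the average of $\dot\phi_k$ between $\check\Lambda_t$ and $\Lambda_k$.

The function $h^*$ does not depend on $t$, and $\|h^*\|_P\le L\|\Delta_k\|_P\le C\|R\|_P$. Round the $k$th row of $F_\bt^{-1}$ toward zero to obtain $b\in\mathcal B$. Replace $\phi_k$ by a Taylor polynomial of degree $\ell$ on each of the $m$ intervals. This gives $h=\beta'H$ with bounded coefficients and $|h-h^*|\le C(m^{-s}+n^{-1})\le C\delta$.

Next, $u_t^*=w_t\Omega_t$, where
\[
\Omega_t:=\int_0^1\dot\phi_k(\wt\Lambda_k-zw_t/f_{tk})\,dz\in[1/L,L].
\]
Because $|f_{tk}|\ge\gamma$, this is a H\"older function of $(\wh g_t,\wh g_\bt)$ with exponent $\min(1,s-1)$ and a constant that does not depend on $Q$. Choose $Q$ so that it varies by at most $L\eta/4$ on each cube. Replacing $\Omega_t$ by its value at the center of the cube gives a local direction $u_t$ with bounded coefficients. It satisfies $|u_t|\le L|w_t|$ and $|u_t-u_t^*|\le L\eta|w_t|/4$.

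By \eqref{split}, $e_t=-D_tE_t+(u_t-u_t^*)+f_{tk}(h-h^*)$. Now \eqref{three} gives $\|e_t\|_P\le3L\eta\|R_t\|_P+C\delta$ and $\|u_t\|_P\le4L\|R_t\|_P$. Boundedness follows from the formulas.
\end{proof}

\begin{lemma}\label{l:conc}
Under Assumptions~\ref{a:x}--\ref{a:err}, each of the following holds with probability at least $1-1/n$.

(i) For a nonrandom family of at most $\exp(Cn\delta^2)$ panel functions bounded by $C$ almost surely, every member satisfies
\[
\tfrac12\|v\|_P^2-C'\delta^2\le\|v\|_n^2\le2\|v\|_P^2+C'\delta^2.
\]
(ii) For a nonrandom set $\mathcal G$ of at most $\exp(Cn\delta^2)$ fits, every $\wh g\in\mathcal G$ and every pooled or local direction $v$ built from it satisfy $|\langle\psi-\bar\psi,v\rangle_n|\le C'\delta\|v\|_n$.
\end{lemma}

\begin{proof}
(i) We have $\E\|v\|_n^2=\|v\|_P^2$. Group the periods by their residue modulo $q+1$. Within a group, the variables $v_t(x_{it})^2$ are independent, nonnegative and bounded. By Bernstein's inequality, their sum $Z$ satisfies $\E Z/2-Cu\le Z\le2\E Z+Cu$ with probability at least $1-2e^{-u}$. Take $u$ to be a large multiple of $n\delta^2$, apply a union bound, and add over the groups.

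(ii) Condition on $X$. For fixed $\wh g$, the variables $\psi_{it}-\bar\psi_{it}$ are independent and centered, and each lies in an interval of length one. For fixed $v$ with $\|v\|_n=1$, Hoeffding's inequality gives $\Pr(|\langle\psi-\bar\psi,v\rangle_n|>u\mid X)\le2e^{-2nu^2}$. Once $\wh g$, the type and $(\bt,b,a)$ are fixed, the directions form a linear space of dimension at most $Cp$. Its unit sphere has a $1/2$-net of size at most $5^{Cp}$. There are at most $\exp(Cn\delta^2)$ such spaces. A union bound, with $u$ a large multiple of $\delta$, proves the claim.
\end{proof}

For the last lemma, choose rationally independent numbers $\nu_j\in(0,1/4]$, $j\in S$, and set
\[
\lambda_j(z):=z\big\{1+\sin^2\big(\nu_j\log(1+z^2)\big)\big\}.
\]
Then $1/2\le\dot\lambda_j\le5/2$, and each higher derivative is bounded. Let $\mathcal F$ be the compact set of $f\in\R^S$ that satisfy $\|f\|_\infty=1$ and \eqref{stop}. Write $g_f(z):=\sum_{j\in S}f_j\lambda_j(z_j)$.

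Let $\mathcal P$ be the space of polynomials on $\R^S$ of degree at most $K_0$, with the Euclidean norm on coefficients. Let $z$ have independent coordinates $z_j=k_0^{-1/2}\sum_{l\le k_0}\zeta_{jl}$, where the $\zeta_{jl}$ are independent uniform signs. Call a function of $z$ \emph{flat} if it is uncorrelated with every $\pi\in\mathcal P$.

\begin{lemma}\label{l:flat}
For every $K_0$ there are $k_0$ and $\bar w$ with the following property. For every $f\in\mathcal F$ there is a function $w_f(y,z)\in[1,\bar w]$ such that $w_f(y,\cdot)$ is flat for each $y$, and $\int_0^{g_f(z)}w_f(y,z)\,dy$ is flat.
\end{lemma}

\begin{proof}
\emph{1. No polynomial separates the extreme values of $g_f$.} Fix $f\in\mathcal F$ and $Y>0$. Suppose that $\pi\le0$ on $\{g_f>Y+1\}$ and $\pi\ge0$ on $\{g_f<-Y-1\}$. We claim that $\pi=0$.

Two coordinates of $f$, say $f_1$ and $f_2$, are nonzero. Let $\xi\in\R^S$ have no zero coordinate. As $\rho\to\infty$,
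\[
\nu_j\log(1+\rho^2\xi_j^2)=2\nu_j\log\rho+2\nu_j\log|\xi_j|+o(1).
\]
By Kronecker's theorem, every number $\sum_j\alpha_jf_j\xi_j$ with $\alpha\in[1,2]^S$ is a limit point of $g_f(\rho\xi)/\rho$. For $\xi$ near $(1/f_1,-1/f_2,0,\dots,0)$, these limit points include both signs. The ray through such a $\xi$ visits both sets at arbitrarily large $\rho$. If $\pi\ne0$, its leading homogeneous part must then vanish on an open set of $\xi$, which is impossible.

\emph{2. Two uniform bounds.} Let $\chi(u):=\min(1,u^+)$, and first let $z$ be standard Gaussian. Every nonconstant $\pi$ has $\E(\pi-\E\pi)^+>0$. By compactness there are $\rho_0$ and $c>0$ such that
\begin{equation}\label{bulk}
\E[(\pi-\E\pi)^+\chi(\rho_0-\|z\|)]\ge c
\end{equation}
for all unit $\pi\in\mathcal P$ with $\pi(0)=0$. Put $Y:=2|S|\rho_0$, so that $|g_f|\le Y$ when $\|z\|\le\rho_0$. By part 1, continuity and compactness,
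\begin{equation}\label{far}
\E[\pi^+\chi(g_f-Y-1)+\pi^-\chi(-g_f-Y-1)]\ge c
\end{equation}
for all unit $\pi\in\mathcal P$ and $f\in\mathcal F$, with a new $c>0$. The integrands are jointly continuous in $(f,\pi,z)$ and grow at most polynomially. The central limit theorem, with convergence of all moments, therefore applies uniformly over these compact sets. Fix $k_0$ so large that both bounds hold for the sums of signs, with $c/2$ in place of $c$.

\emph{3. Construction.} Consider the functionals $\pi\mapsto\E[(a_+-a_-)\pi]$ on $\mathcal P$, where $0\le a_\pm\le1\{\pm g_f>Y+1\}$. They form a compact convex set. By \eqref{far}, its support function is at least $c/2$ on the unit sphere, so it contains the ball of radius $c/2$. After scaling, we obtain $0\le a_\pm\le C$ with the same supports and
\[
\E[(g_f+a_+-a_-)\pi]=0\qquad\text{for all }\pi\in\mathcal P.
\]
Apply the same argument, using \eqref{bulk}, to the functionals $\pi\mapsto\operatorname{Cov}(b,\pi)$ with $0\le b\le1\{\|z\|\le\rho_0\}$. It gives $0\le b_\pm\le C$, supported on $\{\|z\|\le\rho_0\}$, such that $a_\pm+b_\pm$ is flat. The constants do not depend on $f$. Define
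\[
w_f(y,z):=1+(a_++b_+)(z)\,1\{Y<y<Y+1\}+(a_-+b_-)(z)\,1\{-Y-1<y<-Y\}.
\]
This function is bounded, at least one, and flat for each $y$. On the supports of $b_\pm$ we have $|g_f|\le Y$, so these terms do not contribute to the integral from $0$ to $g_f(z)$. That integral equals $g_f+a_+-a_-$, which is flat.
\end{proof}

\end{document}
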